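\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\sc Proof}\ }
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }

\title{Reversing a Stationary Binary Time Series\\ with the Least Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reversal scheme reads $X_1,X_2,\dots$ from an arbitrary stationary binary time series of unknown distribution and writes symbols $Y_0,Y_{-1},\dots$ which have exactly the distribution of the past $X_0,X_{-1},\dots$. Morvai's stopping times provide such a scheme. Let $T_n$ be the number of symbols read when $n$ symbols have been written. We prove that for every scheme and every ergodic series, $\limsup n^{-1}\log_2T_n$ is almost surely at least the entropy. We also determine the worst case precisely. With
$g(n)\sim 2^n\ln\ln^*n/(n\ln n\ln\ln n\cdots)$, every scheme has $\limsup T_n/g(n)\ge1$ almost surely on fair coin tossing, and there is a randomized scheme with $\limsup T_n/g(n)\le1$ almost surely on every stationary binary series.
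\end{abstract}

\section{Introduction}

Cover \cite{Cover} asked whether the conditional probability of the next symbol of an unknown stationary and ergodic binary time series can be estimated with an error that vanishes almost surely. The answer depends on the direction in which the data grow. It is yes if one receives $X_0,X_{-1},\dots$ (Ornstein \cite{Orn}; see also Morvai, Yakowitz and Gy\"orfi \cite{MYG}), and it is no if one receives $X_1,X_2,\dots$ (Bailey \cite{Bailey}). One may therefore wish to turn data of the second kind into data of the first kind.

\bigskip\noindent
{\bf Question 1} {\it Can one read $X_1,X_2,\dots$ and write successively $Y_0,Y_{-1},\dots$ so that $(\dots,Y_{-1},Y_0)$ has exactly the distribution of $(\dots,X_{-1},X_0)$, using the same rule for all stationary binary time series?}

\bigskip\noindent
We call such a rule a reversal scheme. Morvai \cite{Mor} constructed one as a tool for forecasting along stopping times. He waits until the whole observed block occurs again, so that the new observed block ends with the old one, and repeats this forever. His Lemma 1 says that the blocks fit together into a sample of the past. His Theorem 2 says that, for an ergodic series with positive entropy $H$, the stopping times grow like a tower of exponentials.

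Let $T_n$ be the number of symbols read when $n$ symbols have been written. Morvai and Weiss \cite{MW03} gave a variant which writes one symbol per recurrence, and proved that for ergodic series $T_n<2^{n(H+\epsilon)}$ eventually almost surely. Both schemes wait for the block written so far to recur, and recurrence times have exponent $H$ (Ornstein and Weiss \cite{OW}).

\bigskip\noindent
{\bf Question 2} {\it Is there a reversal scheme for which $T_n$ grows with an exponent smaller than $H$ on at least one ergodic series?}

\bigskip\noindent
One might expect so, since fair coin tosses, for instance, need only be copied. Theorem~\ref{entropy} shows that the answer is no, even for randomized schemes. This leaves the precise growth to be found.

\bigskip\noindent
{\bf Question 3} {\it What is the slowest almost sure growth of $T_n$ that a reversal scheme can guarantee for all stationary binary time series?}

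\bigskip\noindent
In fair coin tossing a block of length $n$ recurs after about $2^n$ steps, but $2^n$ is not the answer. When randomization is allowed, the answer is
$$
\frac{2^n\,\ln\ln^*n}{n\,\ln n\,\ln\ln n\,\ln\ln\ln n\cdots},
$$
with the constant exactly one. The product runs over the iterated logarithms that exceed $1$, and $\ln^*n$ is the number of logarithms needed to bring $n$ down to $1$ or less. Theorem~\ref{lower} gives the lower bound, for all schemes on fair coin tossing. Theorem~\ref{upper} gives a randomized scheme which attains it. We do not know whether a nonrandomized scheme can do so.

Think of an archivist who receives daily weather reports and must compose a weather history backwards. It turns out that he can only copy, from right to left, a stretch of his own records. Before he reaches the first page he has to move to a later occurrence of everything he has written. If he waits until he is forced to move, he pays a full recurrence time. If he watches for an unusually early recurrence while he still has pages left, he gains the factor displayed above. The difficulty is to use these lucky recurrences without introducing any bias, for any stationary series.

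The negative results of Bailey \cite{Bailey} and of Morvai and Weiss \cite{MW05} concern forecasts, and build a bad process for each scheme. Our lower bounds concern reversal, and hold for a process fixed in advance. Exact universal simulation with limited delay was studied by Merhav, Seroussi and Weinberger \cite{MSW} for parametric families, with the output running in the same direction as the input. We know of no earlier lower bound that applies to all reversal schemes.

\section{Reversal Schemes for Stationary Binary Time Series}

Let $X=\{X_n\}_{n=-\infty}^{\infty}$ be a stationary binary time series. We call the integers sites and write
$$
X_a^b=(X_a,\dots,X_b),\qquad Z_n(p)=X_{p-n+1}^p,\qquad (S^pX)_i=X_{i+p}.
$$
Let $U$ be uniform on $[0,1)$ and independent of $X$, and put ${\cal F}_t=\sigma(U,X_1^t)$.

A {\it reversal scheme} consists of stopping times $1\le T_1\le T_2\le\cdots$ for $\{{\cal F}_t\}$ and symbols $Y_0,Y_{-1},\dots$, where $Y_{-n+1}$ is a function of $(U,X_1^{T_n})$. These rules do not depend on the distribution of $X$. We require that, for every stationary binary series, all $T_n$ be almost surely finite and $Y_{-\infty}^0$ have the distribution of $X_{-\infty}^0$. Put $W_n=Y_{-n+1}^0$, so that $W_n$ is a suffix of $W_{n+1}$.

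For words $w$ and $u$ of lengths $n$ and $m$, let $N_w(u)$ be the number of occurrences of $w$ in $u$. Let $\pi_w(u)$ be the probability, over $U$, that $T_n\le m$ and $W_n=w$ when the input begins with $u$. Call a word {\it exceptional} if it equals $0^i1^j$ or $1^i0^j$ with $i,j\ge1$.

\begin{lemma}\label{count}
For every reversal scheme, every nonexceptional word $w$ and every word $u=u_1^m$,
\begin{equation}\label{countineq}
\sum_{i=1}^m\pi_w(u_i^m)\le N_w(u).
\end{equation}
For every stationary series, almost surely, $W_n$ is nonexceptional and occurs in $X_1^{T_n}$ for all large $n$.
\end{lemma}
\pf
Let $w$ have length $n$. Let $a$ be the complement of its last symbol and $b$ the complement of its first symbol. Repeat the word $ua^nb^n$ periodically. An occurrence of $w$ cannot end in the block $a^n$ or begin in the block $b^n$. If it began in $a^n$ and ended in $b^n$, then $w$ would be exceptional. So every occurrence lies inside a copy of $u$.

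With a uniformly chosen phase the periodic sequence is a stationary series, and for this series
$$
\frac1{m+2n}\sum_{i=1}^m\pi_w(u_i^m)\le P(T_n\le m,\,W_n=w)\le P(Z_n(0)=w)=\frac{N_w(u)}{m+2n}.
$$
This is (\ref{countineq}). In particular $\pi_w(u)=0$ if $w$ does not occur in $u$. Hence, for any input distribution, a nonexceptional $W_n$ occurs in $X_1^{T_n}$ almost surely. Finally, if $W_n$ is exceptional infinitely often, then $Y_{-\infty}^0$ contains exactly one change of symbol. By Poincar\'e recurrence this has probability zero. Lemma~\ref{count} follows.

\bigskip
For constructions it is convenient to be able to look to the left. A {\it two-sided procedure} starts by looking at $X_1$. Having seen $X_a^b$, it uses these symbols and $U$ to ask either for $X_{b+1}$ (a right request) or for $X_{a-1}$ (a left request). It may write symbols between requests. The next lemma is the recurrence device of \cite{Mor,MW03}, adapted to such procedures. Entropy is measured in bits.

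\begin{lemma}\label{twosided}
The requests of a two-sided procedure can be answered by reading $X_1,X_2,\dots$ in order, so that for every stationary series the joint distribution of $U$, the requests and the answers is the same as in a true run. Moreover, the following hold almost surely.

{\rm(a)} If there are finitely many left requests, the number of symbols read exceeds the current right end $b$ by a bounded amount.

{\rm(b)} If the series is ergodic with entropy $H$ and there are finitely many right requests, the first $m$ requests are answered after reading at most $2^{(H+o(1))m}$ symbols.
\end{lemma}
\pf
We keep the word $v$ shown to the procedure equal to a suffix of the input read so far. A right request is answered by the next input symbol. For a left request, read until the next occurrence of $v$ is complete, and answer with the symbol preceding this occurrence. That symbol has been read.

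Fix the value of $U$. If $t$ symbols have been read after $m$ requests and the right end is $b$, put $X^{(m)}=S^{t-b}X$. We claim that $X^{(m)}$ has the distribution of $X$, and that the first $m$ answers are those of a true run on $X^{(m)}$. The outcomes of $m$ requests partition the sequence space into cylinders $C$. On each of them, $X^{(m+1)}$ is obtained from $X^{(m)}$ either by the identity or by the first return map of $C$. Both preserve the restriction of a stationary measure to $C$, so the claim follows by induction. Since $t-b$ changes only at left requests, (a) holds.

For (b), fix $\beta>H$. At most $2^{\beta m}$ of the cylinders have probability at least $2^{-\beta m}$. By Kac's lemma \cite{Kac}, the integral over $C$ of the return time to $C$ is at most $1$. So the probability that $X^{(m)}$ lies in one of these cylinders and has return time greater than $m^22^{\beta m}$ is at most $m^{-2}$. If the right end is eventually constant, the Shannon--McMillan--Breiman theorem, applied to $X_{b-m}^b$ for each fixed $b$, shows that the current cylinder is eventually one of these. The Borel--Cantelli lemma now gives (b), and Lemma~\ref{twosided} is established.

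\section{Lower Bounds on the Growth Rate of the Stopping Times}

We begin with Question 2.

\begin{theorem}\label{entropy}
For every reversal scheme and every stationary and ergodic binary time series with entropy $H$,
$$
\limsup_{n\to\infty}\frac1n\log_2T_n\ge H\quad\mbox{almost surely.}
$$
\end{theorem}
\pf
We may assume $H>0$. Fix $0<\beta<\beta'<H$ and put $M_n=\lceil2^{\beta n}\rceil$. Call a site $p$ {\it $n$-early} if $Z_m(p)=Z_m(p+d)$ for some $m\ge n$ and $1\le d\le2M_{m+1}$. First we show that
\begin{equation}\label{early}
P(0\mbox{ is $n$-early})\to0,
\end{equation}
by an argument of Kontoyiannis \cite{Kon}. Given $X_1^\infty$ and $d\ge1$, only one value of $Z_m(0)$ satisfies $Z_m(0)=Z_m(d)$. Let $Q_m$ be the conditional probability of the observed word $Z_m(0)$ given $X_1^\infty$. Then
$$
P\big(Q_m\le2^{-\beta'm},\ Z_m(0)=Z_m(d)\mbox{ for some }1\le d\le2M_{m+1}\big)\le2M_{m+1}2^{-\beta'm},
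$$
which is summable. By the chain rule and the ergodic theorem, $-m^{-1}\log_2Q_m\to H$ almost surely. The Borel--Cantelli lemma gives (\ref{early}).

Let $E_n$ be the event that, for all $m\ge n$, we have $T_m\le M_m$ and the word $W_m$ is nonexceptional and occurs in $X_1^{T_m}$. On $E_n$, let $t_m$ be the right end of the first occurrence of $W_m$ in $X_1^\infty$. Then $t_m\le t_{m+1}$ and $m\le t_m\le M_m$ for $m\ge n$. So there is a first $m\ge n$ with $t_{m+1}>t_m$. For this $m$,
$$
Z_m(t_n)=W_m=Z_m(t_{m+1}),
$$
and hence $t_n$ is $n$-early.

Put $M=M_n$. Let $\cal W$ be the set of nonexceptional words $Z_n(t)$ with $n\le t\le2M$ and $t$ an $n$-early site. This set depends on $X$ only. Run the scheme on $X_a,X_{a+1},\dots$, where $1\le a\le M$. If $E_n$ occurs for this run, then the run writes a word of $\cal W$ while reading $X_a^{2M}$. By stationarity and (\ref{countineq}),
$$
M\,P(E_n)\le E\sum_{w\in\cal W}\sum_{a=1}^M\pi_w(X_a^{2M})\le E\sum_{w\in\cal W}N_w(X_1^{2M}).
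$$
For $w\in\cal W$, at least one occurrence in $X_1^{2M}$ ends at an $n$-early site, and so does every occurrence except possibly the last. Thus the last sum is at most twice the number of $n$-early sites in $[1,2M]$. We get
$$
P(E_n)\le4P(0\mbox{ is $n$-early})\to0.
$$
The events $E_n$ increase, so they are all null. By Lemma~\ref{count}, almost surely $T_m>M_m$ infinitely often. Letting $\beta$ increase to $H$ proves Theorem~\ref{entropy}.

\bigskip
Now we define the exact rate. Put $\Lambda(x)=1$ for $0\le x\le1$ and $\Lambda(x)=x\Lambda(\ln x)$ for $x>1$, so that $\Lambda(x)=x\ln x\ln\ln x\cdots$. Let
$$
L(x)=\int_0^x\frac{dt}{\Lambda(t)},\qquad g(n)=\frac{2^n\ln L(n)}{\Lambda(n)}\quad(n\ge2).
$$
A substitution gives $L(e^x)=1+L(x)$. Hence $|L(x)-\ln^*x|\le1$, and $g$ is asymptotic to the function in the Introduction. Induction on the number of factors shows that $0\le\Lambda'(x)/\Lambda(x)\le\min(1,2/x)$ wherever the derivative exists. Thus $x\ln x\le\Lambda(x)\le x^2$ for $x>1$, and $\Lambda(x')/\Lambda(x)\to1$ when $x'/x\to1$. Consequently $L(ax)-L(x)\to0$ as $x\to\infty$ for each $a>0$, and
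\begin{equation}\label{g1}
g(n+1)/g(n)\to2,\qquad\log_2g(n)\sim n,\qquad g(n)=o(2^n/n),
\end{equation}
\begin{equation}\label{g2}
2^{-n}\big(g(n+1)-g(n)\big)\sim\big(L(n+1)-L(n)\big)\ln L(n).
\end{equation}

\begin{theorem}\label{lower}
Let $\{X_n\}$ be fair coin tossing. Then for every reversal scheme,
$$
\limsup_{n\to\infty}\frac{T_n}{g(n)}\ge1\quad\mbox{almost surely.}
$$
\end{theorem}
\pf
Fix $0<c<1$ and put $f(n)=\lfloor cg(n)\rfloor$. All indices below are large. Define
\begin{align*}
A_m&=\{T_m\le f(m),\ W_m\mbox{ occurs in }X_{f(m)+1}^{f(m+1)}\},\\
A_m'&=\{T_{m-1}\le f(m-1),\ W_{m-1}=Z_{m-1}(t)\mbox{ for some }f(m)<t<f(m)+m\}.
\end{align*}
In both events the word is determined before the symbols it must match are tossed. Hence $P(A_m')\le m2^{1-m}$, and almost surely only finitely many $A_m'$ occur. Also $A_m\in{\cal F}_{f(m+1)}$ and
$$
P(A_m|{\cal F}_{f(m)})\le a_m:=2^{-m}\big(f(m+1)-f(m)\big).
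$$

Choose $n_1$ large and let $n_{k+1}=\lceil e^{n_k}\rceil$. Then $L(n_{k+1})-L(n_k)\to1$ and $L(n_k)\sim k$. Let $G_k$ be the event that no $A_m$ with $n_k\le m<n_{k+1}$ occurs. Then $G_k\in{\cal F}_{f(n_{k+1})}$. Since $a_m\to0$, (\ref{g2}) gives
$$
P(G_k|{\cal F}_{f(n_k)})\ge\prod_{n_k\le m<n_{k+1}}(1-a_m)=k^{-c+o(1)}.
$$
The sum over $k$ diverges. By L\'evy's conditional Borel--Cantelli lemma, almost surely infinitely many $G_k$ occur.

Suppose that $T_n\le f(n)$ for all large $n$. By Lemma~\ref{count}, outside a null set, for each large $n$ there is a $t$ with $n\le t\le f(n)$ and $Z_n(t)=W_n$. Choose $m$ with $f(m)<t\le f(m+1)$. Then $m<n$, and $m\ge\ln n$ because $n\le f(m+1)\le2^m$. Both $W_m$ and $W_{m-1}$ have occurrences ending at $t$, so $A_m$ or $A_m'$ occurs. Taking $n=n_{k+1}$, we see that only finitely many $G_k$ occur. Thus the supposition has probability zero. Letting $c$ increase to $1$ proves Theorem~\ref{lower}.

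\bigskip\noindent
{\bf Remark.} Theorem~\ref{lower} holds even if the scheme is required to work only for finite order Markov chains with positive transition probabilities. These chains are weakly dense among stationary series, and the inequality $P(T_n\le m,W_n=w)\le P(Z_n(0)=w)$ used in Lemma~\ref{count} passes to weak limits.

\section{Reversing the Time Series at the Optimal Rate}

By Lemma~\ref{twosided} it is enough to build a two-sided procedure. It will copy its output from the left of a walker, which jumps to the right along early recurrences. To preserve the distribution, something must move left in exchange. We therefore give each site a unit interval of labels, of which most are occupied and a few are vacant. Occupied points move right by changing places with vacant ones. Only a vacant walker has to look far to the left, and in the end the walker will be vacant during only finitely many stages.

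\step{Stages.}
Put $R_j=3g(j^3)$ and $\ell_j=L(j^3)$. By (\ref{g1}), $R_j=o(g(j^3+j))$. Fix $j_*$ such that $g(n+1)\ge g(n)+1$ for $n\ge j_*^3$ and, for $j\ge j_*$,
$$
R_j\ge(j+1)^3,\qquad g(j^3+j)\ge2R_j+1,\qquad R_{j+1}\ge R_j+2g((j+1)^3).
$$
Let $i(j)$ be the least $i\ge j_*$ with $R_i\ge(j+1)^3$. Then $i(j)^3\sim\log_2j^3$, so
\begin{equation}\label{ell}
\ell_j-\ell_{i(j)}\to1,\qquad\ell_{j+1}-\ell_j\to0.
\end{equation}

Let $B_j$ be the set of words of length $j^3$ in which every word $v$ of length at most $k(j)$ has relative frequency within $1/k(j)$ of $2^{-|v|}$. By Chebyshev's inequality we can let $k(j)\to\infty$ so slowly that $P(Z_{j^3}(0)\notin B_j)\le j^{-2}$ for fair coin tossing. For every other ergodic series, $Z_{j^3}(0)\notin B_j$ eventually almost surely, by the ergodic theorem.

Fix $0<\delta\le1/12$ and a first stage $j_0\ge j_*$. Put
$$
c=\frac1{1-6\delta}\le2,\qquad D_n=\lfloor cg(n)\rfloor.
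$$
The {\it levels} of stage $j$ are the integers $n$ with $j^3+j\le n<(j+1)^3$. An integer $d$ is a {\it distance} of stage $j$ if $D_n<d\le D_{n+1}$ for such a level, and we denote this level by $n(d)$. Every distance of stage $j$ satisfies
\begin{equation}\label{dist}
2R_j<d\le R_{j+1}-R_j.
\end{equation}
Let $q_j$ be the sum of $2^{-n(d)}$ over these distances, and let $q[i,j)=q_i+\dots+q_{j-1}$. The integers $j^3\le n<j^3+j$ form a vanishing fraction of $[j^3,(j+1)^3)$, so (\ref{g1}) and (\ref{g2}) give
\begin{equation}\label{q}
q_j\sim c(\ell_{j+1}-\ell_j)\ln\ell_j,\qquad q_j=O(1/j).
\end{equation}

Sites $p$ and $p'$ {\it match} at stage $j$ if $d=|p'-p|$ is a distance of that stage and $Z_{n(d)}(p)=Z_{n(d)}(p')$. They are {\it linked} if, in addition, neither matches a site strictly between them, and $Z_{j^3}(p)\in B_j$. At each stage a site has at most one link to the right and at most one to the left.

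\step{Vacancies and the walker.}
Each site has a vacancy $h_j(p)\in[0,1]$, starting from $h_{j_0}(p)=\delta^2$. Put
$$
\varphi(u,v)=\min\{1-u,\,(1-\delta)v\}.
$$
The flow on a link $p<p'$ of stage $j$ is $\varphi(h_j(p),h_j(p'))$. Let $x^+(p)$ and $x^-(p)$ be the flows on the right and left links of $p$, a missing link having flow zero. Define
$$
h_{j+1}(p)=h_j(p)+x^+(p)-x^-(p).
$$
By (\ref{dist}) and induction, $h_j(p)$ depends only on the $X_t$ with $|t-p|\le R_j$.

A point $(p,s)\in{\mathbb Z}\times[0,1)$ has site $p$ and label $s$. It is {\it occupied} at stage $j$ if $s<1-h_j(p)$, and {\it vacant} otherwise. Stage $j$ moves all points in two steps. First, for every link $p<p'$ with flow $x$, exchange the intervals
$$
\{p\}\times[0,x)\quad\mbox{and}\quad\{p'\}\times[1-h_j(p'),\,1-h_j(p')+x)
$$
by translation. The former is occupied and the latter is vacant, so all these intervals are disjoint. Second, subtract $x^+(p)$ modulo $1$ from every label at each site $p$.

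The result is a bijection $\sigma_j$ of ${\mathbb Z}\times[0,1)$ which preserves length. After the first step the formerly occupied points at $p$ fill $[x^+(p),1-h_j(p)+x^-(p))$, and after the second they fill $[0,1-h_{j+1}(p))$. Thus occupied points remain occupied and vacant points remain vacant. The form of $\varphi$ gives the following rule.

\begin{itemize}
\item[(R)] An occupied point $(p,s)$ is fixed by $\sigma_j$ if $p$ has no link to the right. If $p$ is linked to $p'>p$, the point moves to the site $p'$ when $s<(1-\delta)h_j(p')$. Otherwise it stays at $p$ and its label decreases by $(1-\delta)h_j(p')$.
\end{itemize}

\noindent
It is essential that (R) does not involve $h_j(p)$, which depends on symbols far to the left of $p$.

The walker starts at $(p_{j_0},s_{j_0})=(0,U)$ and moves by $(p_{j+1},s_{j+1})=\sigma_j(p_j,s_j)$. By (\ref{dist}), $|p_j|\le R_j$. Since $Z_{j^3+j}(p_{j+1})=Z_{j^3+j}(p_j)$, there is a unique sequence $Y_{-\infty}^0$ with
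\begin{equation}\label{defY}
W_{j^3}=Z_{j^3}(p_j)\quad\mbox{for all }j\ge j_0.
\end{equation}

\begin{lemma}\label{exact}
For every stationary binary series and every $j\ge j_0$, the pair $(S^{p_j}X,s_j)$ has the distribution of $(X,U)$. Hence $Y_{-\infty}^0$ has the distribution of $X_{-\infty}^0$.
\end{lemma}
\pf
This is the mass transport argument for balanced shifts; compare Holroyd and Peres \cite{HP}. Write $\sigma_j(p,s)=(\rho(p,s),\tau(p,s))$. The construction commutes with shifts of $X$. So for bounded measurable $\psi$, stationarity gives
\begin{align*}
E\int_0^1\psi\big(S^{\rho(0,s)}X,\tau(0,s)\big)\,ds
&=\sum_pE\int_0^11_{\{\rho(-p,s)=0\}}\,\psi\big(X,\tau(-p,s)\big)\,ds\\
&=E\int_0^1\psi(X,s)\,ds.
\end{align*}
The last equality holds because $\sigma_j$ is a length preserving bijection. Induction on $j$ and (\ref{defY}) yield Lemma~\ref{exact}.

\bigskip
In fair coin tossing a site has on average $q[i,j)$ matches on its right during the stages $i,\dots,j-1$. The next lemma says that the walker is nearly as unlikely to stand still as it would be if it used every one of them.

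\begin{lemma}\label{idle}
Let $X$ be fair coin tossing. For each $0<\delta\le1/12$ there is a constant $K_\delta$ with the following property. For all sufficiently large $j_0$ there is an event $\Omega_0$ with $P(\Omega_0)\ge1-\delta$, on which the walker is occupied, such that
$$
P(\Omega_0\cap\{p_i=p_j\})\le K_\delta\exp\{-(1-2\delta)q[i,j)\}
$$
whenever $\max(j_0,i(j))\le i<j$.
\end{lemma}
\pf
Matching sites end in the same long word. We must therefore show that vacancies remain available conditionally on this word. Write $h_j=h_j(0)$.

\step{Step 1: conflicts are rare.}
At stage $j$, the events that $0$ matches $t$ and that $0$ matches $t'\ne t$ are independent. Indeed, they consist of equations $X_{t-a}=X_{-a}$ and $X_{t'-a}=X_{-a}$, and by (\ref{dist}) the coordinates on the left are different from those on the right. A cycle in the graph of these equations would give a cycle in the graph on $\mathbb Z$ with edges $\{u,u+t'-t\}$, which has none. So each equation contributes a factor $1/2$. If $N_j$ is the number of sites that match $0$, it follows that
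$$
E\,N_j(N_j-1)\le4q_j^2.
$$

A site has a {\it conflict} at stage $j$ if it has two or more matches, or a match which is not a link. Let $C_j$ be the event that $0$ has a conflict. On $C_j$, either $Z_{j^3}(0)\notin B_j$, or $N_j\ge2$, or $0$ matches a site which has another match. By stationarity the last event also has probability at most $E\,N_j(N_j-1)$. Hence
\begin{equation}\label{conflict}
P(C_j)\le j^{-2}+8q_j^2=O(j^{-2}).
\end{equation}

\step{Step 2: conditioning on a past.}
Fix a binary sequence $y=y_{-\infty}^0$, and let $P_n$ be $P$ conditioned on $Z_n(0)=y_{-n+1}^0$. Call $t$ a {\it $y$-match} at stage $j$ if $d=|t|$ is a distance of that stage and $Z_{n(d)}(t)=y_{-n(d)+1}^0$. Let $N_j^y$ be the number of $y$-matches, and put $\gamma_j=E\,N_j^y(N_j^y-1)$.

If there is exactly one $y$-match $t$, and $h_j(t)=u$, we say that stage $j$ has type $(+,u)$ or $(-,u)$ according to the sign of $t$. Define a random map of $[0,1]$ into itself by
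$$
F_j(h)=\begin{cases}
h+\varphi(h,u)=\min\{1,\,h+(1-\delta)u\}&\mbox{for type }(+,u),\\
h-\varphi(u,h)=\max\{\delta h,\,h+u-1\}&\mbox{for type }(-,u),\\
h&\mbox{if }N_j^y\ne1.
\end{cases}
$$
Each $F_j$ has Lipschitz constant at most $1$. For type $(-,u)$ with $u\le\delta$ it is the map $h\mapsto\delta h$. By (\ref{dist}), the type of stage $j$ depends only on the $X_t$ with $R_j<|t|\le R_{j+1}$. So under $P$ different stages are independent.

Define a probability measure on $[0,1]$ by
$$
\nu_j=\frac1{q_j}\sum_d2^{-n(d)}P_{n(d)}(h_j\in\cdot\,),
$$
where $d$ runs over the distances of stage $j$. By stationarity, $q_j\nu_j(A)$ is the expected number of $y$-matches of a given sign with vacancy in $A$. Therefore
\begin{equation}\label{type}
P(\mbox{stage $j$ has type $(\pm,u)$ with }u\in A)=q_j\nu_j(A)-e_j^\pm(A),
\end{equation}
where $e_j^+$ and $e_j^-$ are nonnegative measures whose masses add up to $E(N_j^y;N_j^y\ge2)\le\gamma_j$.

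Call $y$ {\it good} if
\begin{equation}\label{good}
\sum_{j\ge j_0}\gamma_j\le\frac{\delta^2}8\qquad\mbox{and}\qquad
P_n\Big(\bigcup_{l\ge i}C_l\Big)\le i^{-1/2}\quad\mbox{for all }n\ge1,\ i\ge j_0.
\end{equation}
If $y$ is chosen by fair coin tossing, the probability that it is good tends to $1$ as $j_0\to\infty$. For the first condition, note that the mean of $\gamma_j$ over $y$ is $E\,N_j(N_j-1)=O(j^{-2})$. For the second, let $\Xi=\sum_{l\ge j_0}\sqrt l\,1_{C_l}$. By (\ref{conflict}), $E\,\Xi\to0$. By Doob's inequality, $\sup_nE(\Xi|Z_n(0))\le1$ outside an event of probability at most $E\,\Xi$, and this bound implies the second condition.

Let $y$ be good. We shall use the following coupling. Suppose that
\begin{equation}\label{range}
\max(j_0,i(j))\le i\le j,\qquad j^3\le n<(j+1)^3.
\end{equation}
Obtain $X'$ from $X$ by replacing $X_{-n+1}^0$ with $y_{-n+1}^0$, and let $h_l'$ be the vacancy of $0$ computed from $X'$. Then $X'$ has distribution $P_n$. Since $n\le R_i$, the stages $i,\dots,j-1$ have the same types for $X'$ as for $X$. Since $n\ge j^3$, the matches of $0$ in $X'$ at these stages are exactly the $y$-matches. Hence, outside an event of probability at most $i^{-1/2}$,
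\begin{equation}\label{compose}
h_j'=F_{j-1}\circ\dots\circ F_i(h_i').
\end{equation}

\step{Step 3: the mean vacancy stays near $\delta^2$.}
Put
$$
\eta_j=2\exp\{-(1-3\delta)q[i(j),j)\}+i(j)^{-1/2}.
$$
By (\ref{ell}) and (\ref{q}), $q[i(j),j)\sim c\ln\ell_j$. Since $(1-3\delta)c>1$ and $i(j)$ grows faster than every power of $\ell_j$, we have $\eta_j=O(\ell_j^{-\alpha})$ for some $\alpha>1$. Comparison with $\int^\infty x^{-\alpha}\ln x\,dx$ shows that $\sum q_j\eta_j<\infty$. Take $j_0$ so large that
\begin{equation}\label{eta}
\sup_{j\ge j_0}\eta_j\le\frac{\delta^2}4,\qquad2\sum_{j\ge j_0}q_j\eta_j\le\frac{\delta^2}8.
\end{equation}

Define $\hat h_{j_0}=\delta^2$ and $\hat h_{j+1}=F_j(\hat h_j)$, and let $\hat\nu_j$ be the distribution of $\hat h_j$ under $P$. We prove by induction on $j\ge j_0$ that
\begin{equation}\label{wass}
\Big|\int\psi\,d\nu_j-\int\psi\,d\hat\nu_j\Big|\le\eta_j\quad\mbox{for every $1$-Lipschitz }\psi,
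\end{equation}
\begin{equation}\label{mean}
\delta^2/2\le\int u\,\nu_j(du)\le2\delta^2.
\end{equation}
Assume both for all stages $l$ with $j_0\le l<j$. For these, Markov's inequality gives $\nu_l([0,\delta])\ge1-2\delta$. By (\ref{type}), the expected Lipschitz constant of $F_l$ is at most
$$
1-(1-\delta)\big((1-2\delta)q_l-\gamma_l\big)\le\exp\{-(1-3\delta)q_l+\gamma_l\}.
$$
Let $n$ be a level of stage $j$ and use (\ref{compose}) with $i=\max(j_0,i(j))$. The same composition takes $\hat h_i$ to $\hat h_j$. If $i=j_0$, then $h_i'=\hat h_i$, so $E|h_j'-\hat h_j|\le i^{-1/2}\le\eta_j$. Otherwise $i=i(j)$, and the independence of the maps together with (\ref{good}) again gives $E|h_j'-\hat h_j|\le\eta_j$. Averaging over the levels proves (\ref{wass}).

Next, $F_l$ is independent of $\hat h_l$. By (\ref{type}), $E\hat h_{l+1}-E\hat h_l$ differs by at most $\gamma_l$ from
$$
q_l\iint\big(\varphi(h,u)-\varphi(u,h)\big)\,\hat\nu_l(dh)\,\nu_l(du).
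$$
The integrand is antisymmetric, so the integral would vanish if $\nu_l$ were replaced by $\hat\nu_l$. It is also $2$-Lipschitz in $u$. Hence $|E\hat h_{l+1}-E\hat h_l|\le2q_l\eta_l+\gamma_l$ for $j_0\le l<j$. By (\ref{good}) and (\ref{eta}), $|E\hat h_j-\delta^2|\le\delta^2/4$. Together with (\ref{wass}) this proves (\ref{mean}).

\step{Step 4: most matches offer some vacancy.}
We show that there is a $\kappa>0$, depending only on $\delta$, such that for large $j_0$ and good $y$,
\begin{equation}\label{kappa}
\nu_j([\kappa,1])\ge1-\delta\quad\mbox{for all }j\ge j_0.
\end{equation}
Choose $t>0$ with $2e^{-\delta^2t/4}\le\delta/3$ and an integer $K\ge3(t+1)/\delta$. Take $j_0$ so large that $j_0^{-1/2}\le\delta/3$, and that $q_j\le1$ and $q[i(j),j)>t+1$ for $j\ge j_0$. Given $j$, let $i\ge j_0$ be the largest index with $q[i,j)\ge t$, and let $i=j_0$ if there is none. Then $q[i,j)\le t+1$, so (\ref{range}) holds for every level $n$ of stage $j$.

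Each of the following statements fails with probability at most $\delta/3$.
\begin{itemize}
\item Equation (\ref{compose}) holds.
\item At most $K$ of the stages $i,\dots,j-1$ have a type with negative sign.
\item If $q[i,j)\ge t$, one of these stages has type $(+,u)$ with $u\ge\delta^2/4$.
\end{itemize}
For the second, use (\ref{type}) and Markov's inequality. For the third, (\ref{mean}) gives $\nu_l([\delta^2/4,1])\ge\delta^2/4$; now use (\ref{type}), (\ref{good}) and independence.

Suppose that all three hold. Either the composition in (\ref{compose}) starts from $h_{j_0}'=\delta^2$, or one of its maps produces a value at least $\delta^2/8$. A map of negative type multiplies its argument by at least $\delta$, and the other maps do not decrease it. So $h_j'\ge\kappa:=\delta^{K+2}/8$. Averaging over the levels gives (\ref{kappa}).

\step{Step 5: the walker.}
Let $\Omega_0$ be the event that the walker is occupied, that $Y_{-\infty}^0$ is good, and that for no $l\ge j_0$ does the site $p_l$ have a conflict at stage $l$. The walker is vacant with probability $\delta^2$. By Lemma~\ref{exact}, Step 2 and (\ref{conflict}), $P(\Omega_0)\ge1-\delta$ for large $j_0$.

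Let $i$ and $j$ be as in the lemma. Let $V(X)$ be the number of stages $l\in[i,j)$ at which $0$ has exactly one match, this match is on the right, and its vacancy is at least $\kappa$. Let $y$ be good. By the coupling in Step 2, under $P_{j^3}$ the variable $V$ is a sum of independent indicators. By (\ref{type}), (\ref{good}) and (\ref{kappa}), its mean $\bar V$ is at least $(1-\delta)q[i,j)-1$. Markov's inequality for $\delta^V$ gives
\begin{equation}\label{V}
P_{j^3}(V\le2/\kappa)\le\delta^{-2/\kappa}e^{-(1-\delta)\bar V}\le K_\delta\exp\{-(1-2\delta)q[i,j)\},
\end{equation}
with $K_\delta=e\,\delta^{-2/\kappa}$.

On $\Omega_0\cap\{p_i=p_j\}$ the walker stays at $p_i$ throughout these stages, since it never moves left. By (R), its label decreases by at least $\kappa/2$ at each stage counted by $V(S^{p_i}X)$. So $V(S^{p_i}X)\le2/\kappa$. Moreover $Z_{j^3}(p_i)=W_{j^3}$ is a suffix of a good sequence. By Lemma~\ref{exact}, $S^{p_i}X$ is fair coin tossing. Condition it on its word of length $j^3$ ending at $0$, and apply (\ref{V}) to each such word that is a suffix of a good sequence. This proves Lemma~\ref{idle}.

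\bigskip
It remains to let $\delta$ tend to zero and to count the symbols read.

\begin{theorem}\label{upper}
There is a randomized reversal scheme such that, for every stationary binary time series,
$$
\limsup_{n\to\infty}\frac{T_n}{g(n)}\le1\quad\mbox{almost surely.}
$$
If the series is ergodic with entropy $H$, the same scheme has $\limsup n^{-1}\log_2T_n=H$ almost surely.
\end{theorem}
\pf
We run the construction in rounds $r=4,5,\dots$. Round $r$ consists of the stages $J_r\le j<J_{r+1}$ and uses $\delta=2^{-r}$ and $j_0=J_r$. At the start of a round all vacancies are reset to $\delta^2$, while the walker keeps its site and label. The proof of Lemma~\ref{exact} applies to each stage, so (\ref{defY}) still defines an exact sample of the past. The bound $|p_j|\le R_j$ also remains valid.

\step{Choice of the rounds.}
Require $\ell_{J_{r+1}}\ge\ell_{J_r}+2$. By (\ref{ell}), we may also require that, with $\delta=2^{-r}$,
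$$
|\ell_j-\ell_{i(j)}-1|<\delta\quad\mbox{and}\quad\ell_{j+1}-\ell_j<\delta\quad\mbox{for all }j\ge J_r.
$$
The {\it test intervals} of round $r$ are those of the sets
$$
I_m=\{l:\ m\delta\le\ell_l<m\delta+1-3\delta\},\qquad m=1,2,\dots,
$$
that are nonempty and lie in the round, together with the two end intervals
$$
\{l:\ \ell_{J_r}\le\ell_l<\ell_{J_r}+1/3\},\qquad\{l:\ \ell_{J_{r+1}}-1/3\le\ell_l<\ell_{J_{r+1}}\}.
$$
A test interval $[i,j)$ has $\ell_j-\ell_i<1-2\delta$, and hence $i\ge i(j)$. Conversely, for all large $j$ the interval $[i(j),j)$ contains a test interval. If it lies within one round, it contains $I_m$ with $m=\lceil\ell_{i(j)}/\delta\rceil$. Otherwise $i(j)<J_r<j$ for some $r$. Then it contains one of the two end intervals next to $J_r$, because $\ell_j-\ell_{i(j)}>2/3$.

Let $X$ be fair coin tossing. By Lemma~\ref{exact} we may apply Lemma~\ref{idle} to the pair $(S^{p_{J_r}}X,s_{J_r})$, imagining round $r$ continued forever. By (\ref{q}), the sum of $q_l$ over $I_m$ is asymptotic to $c(1-3\delta)\ln m$. Since
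$$
(1-2\delta)(1-3\delta)c>1,
$$
the bounds of Lemma~\ref{idle} for the $I_m$ are summable in $m$. If $J_r$ is large, the sum of $q_l$ over either end interval is at least $\frac14\ln\ell_{J_r}$, whatever the value of $J_{r+1}$. So we can choose $J_4,J_5,\dots$ successively such that, with probability at least $1-2^{1-r}$, the walker is occupied in round $r$ and moves during each of its test intervals.

By the Borel--Cantelli lemma this happens in all large rounds. Thus for large $j$ the walker moves right at some stage $l\in[i(j),j)$ and never moves left afterwards. By (\ref{dist}), $p_j>p_l+2R_l\ge R_l\ge(j+1)^3$. We have shown that for fair coin tossing, almost surely,
\begin{equation}\label{reserve}
\mbox{the walker is occupied and }p_j\ge(j+1)^3\mbox{ for all large }j.
\end{equation}

\step{The two-sided procedure.}
The procedure extends the interval it has seen only as far as the following instructions require. It begins by writing the symbols of $Z_{J_4^3}(0)$ from right to left.

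At the start of stage $j$ it knows $p_j$ and has written $j^3$ symbols. It copies the next $j$ symbols from the left of $p_j$, which is correct because stage $j$ preserves $Z_{j^3+j}$. Only then does it complete the calculation of $s_j$, should that be necessary (see case 3). It now knows whether the walker is occupied, since this is decided by the label at the start of the round. There are three cases.

\begin{enumerate}
\item If $Z_{j^3}(p_j)\notin B_j$, the site has no links and the walker is unchanged. The remaining symbols of the stage are copied one at a time from the left of $p_j$.

\item Otherwise, if the walker is vacant, the procedure reads the finite interval needed to find $(p_{j+1},s_{j+1})$ and copies from the left of $p_{j+1}$.

\item Otherwise it goes through the levels $n$ of the stage in increasing order. Using (R), it decides whether the walker leaves along a link of length at most $D_{n+1}$. If so, it copies symbol number $n+1$ from the left of the new site. If not, it copies that symbol from the left of $p_j$. This is correct because a longer link preserves $Z_{n+1}$. The decision and the copying involve only coordinates in
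$$
\big(p_j-(j+1)^3,\ p_j+D_{n+1}+R_j\big].
$$
If the walker stays, (R) gives its new label. If it moves, the new label also requires $x^+(p_{j+1})$. This is found in the next stage, at the moment indicated above. It needs only the known value $h_j(p_{j+1})$ and coordinates in $(p_{j+1}-(j+1)^3,\ p_{j+1}+R_{j+1}]$.
\end{enumerate}

Every symbol is written after finitely many requests. So Lemma~\ref{twosided} turns this procedure into a reversal scheme.

\step{The number of symbols read.}
For fair coin tossing, (\ref{reserve}) shows that case 2 occurs finitely often and that there are finitely many left requests. Apart from finitely many, right requests are made only when the next symbol has number $n+1$ with $n$ a level of the current stage $j$. They then reach no further than
$$
D_{n+1}+2R_j=(1+o(1))\,g(n+1).
$$
Here we used $|p_j|\le R_j=o(g(j^3+j))$ and the fact that $c\to1$ along the rounds. Since $g$ is eventually increasing, Lemma~\ref{twosided}(a) gives $T_n\le(1+o(1))g(n)$ almost surely.

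Every other ergodic binary series has $H<1$. Since $Y_{-\infty}^0$ is a sample of its past, case 1 applies at all large stages almost surely. There are then finitely many right requests, and the $n$th symbol is written after $n+O(1)$ requests. Lemma~\ref{twosided}(b) gives $T_n\le2^{(H+o(1))n}=o(g(n))$.

So the first assertion holds for all ergodic series, and by the ergodic decomposition for all stationary series. In both cases $\limsup n^{-1}\log_2T_n\le H$, and Theorem~\ref{entropy} gives equality. This proves Theorem~\ref{upper}.

\end{document}
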